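# Bandit Market Makers That Compete with Every Cost Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a market maker can learn to earn as much as the best cost function in hindsight. The benchmark is the worst-case profit that a cost function would have made on the same arbitrary sequence of $T$ price-sensitive traders. It ranges over all convex cost functions with bounded prices, run under a position limit. With two outcomes we give a market maker that observes only its own trades, never loses more than $\ln 2$, and has regret $O(T/\log T)$. Every market maker has regret $\Omega(T/\log^6 T)$. With three or more outcomes the regret is linear, but it returns to $T/(\log T)^{\Theta(1)}$ against cost functions that treat outcomes as substitutes. In the learnable cases, seeing each trader's preferences after the trade gives regret $T^{1-\Omega(1)}$.

## 1 Introduction

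We study market makers that learn their entire cost function from the trades they attract. Della Penna and Reid [1] proposed tuning a cost-function market maker with a bandit algorithm, so as to combine bounded loss with a distribution-free profit guarantee. They learn one number, the overround $a$ in a family $\{aC_0\}$, and assume that trades vary smoothly with it. They set aside the class of all cost functions as too rich for known bandit results.

Three difficulties separate their guarantee from one for that class.

1. **Positions are counterfactual.** A rival cost function would have attracted different trades and so held different positions. The regret in [1] scores rivals at the learner's positions. We compare with the profit the rival would really have made.
2. **Demand is discontinuous.** An arbitrarily small price change can gain or lose a whole order, and this changes later prices.
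3. **The class grows with the horizon.** Obligations only increase, so a cost function never revisits a position. It can store new information for every round.

The table gives the minimax regret for $n$ outcomes. "Substitutes" means that buying one outcome never raises the price of another, as in the overround LMSR.

| Comparators | Only own trades observed | Traders disclosed after trading |
|---|---|---|
| All cost functions, $n=2$ | $\Omega(T/\log^6T)$ and $O(T/\log T)$ | $O(T^{19/20})$ |
| Substitutes, any $n$ | $\Omega(T/\log^6T)$ and $O(T/\log^{1/4}T)$ | $O(T^{1-1/(2n+16)})$ |
| All cost functions, $n\ge3$ | $\Theta(T)$ | $\Theta(T)$ |

The upper bounds are attained by market makers that never lose more than $\ln n$. The lower bounds hold even if unbounded loss is allowed. For binary traders with private beliefs and a common budget, as in the simulations of [1], the $O(T^{19/20})$ bound needs no disclosure.

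The upper bounds rest on two facts. Convexity and a position limit force a cost function to be close to an overround cost function over most stretches of trading. A slightly discounted copy of that overround function then sells almost as much as the original, from any starting position and against any traders.

### 1.1 Examples

To see why discontinuous demand can be tolerated, consider two outcomes whose prices always sum to $a$. Up to a constant, profit is $a-1$ times the number of complete sets sold. Suppose a small discount wins an extra order for outcome 1. The price of outcome 1 rises, which may forfeit later sales of it, but no more than were just gained. The price of outcome 2 falls. So the extra order never reduces cumulative volume. With three outcomes it might raise the price of another outcome, and the argument fails.

To see why comparators need a position limit and not merely bounded loss, let every trader want one share at a limit price of $0.6+1/T$, with $T=3N$. First come $N$ alternating pairs of buyers of the two outcomes, then $N/2$ buyers of outcome 1. These are followed either by $N/2$ buyers of outcome 2 or by no demand. The cost functions
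$$\max\{0.6(q_1+q_2),\,q_1-1,\,q_2-1\}\quad\text{and}\quad 0.6(q_1+q_2)+0.4(|q_1-q_2|-1)_+$$
both have bounded loss. Up to $O(1)$, they earn $0.3N$ on the first sequence and $0.2N$ on the second, respectively. A learner that sells $z$ shares of outcome 1 in expectation earns at most $0.2z$ and $0.6N-0.4z$, again up to $O(1)$. On one of the two sequences its regret is at least $N/15-O(1)$. This is the two-phase obstruction of Mannor, Tsitsiklis and Yu [2].

## 2 Related Literature

Cost-function market makers go back to Hanson [3] and are developed in [4]. Versions whose prices sum to more than one appear in [5]. Nueve et al. [6] mix finitely many cost functions and bound regret for a signal made of slippage and liability along the realised trades. Tal and Sabag [7] find the optimal worst-case loss of a bookmaker. Neither considers the profit a rival would have earned from traders who respond to its prices.

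Abernethy and Kale [8] compete with finitely many spread strategies against an observed external price. Cesa-Bianchi et al. [9] treat traders with private values, with a fixed bid and ask as benchmark and with positions closed after every round. Maran, Restelli and Stradi [10] add inventory constraints for i.i.d. traders and leave adversarial traders open. Our benchmark differs from theirs, since it reacts to its own inventory.

The closest general result is that of Emek et al. [11]. They obtain vanishing regret against a finite class of stateful pricing policies whenever each policy can be "chased" from any state. Our Lemma 4 has this flavour, but it must chase an infinite class with finitely many arms and without observing the traders. The counterfactual notion of regret and the use of blocks come from Arora, Dekel and Tewari [12].

Several other ideas are borrowed:

- Rounding prices downwards and perturbing equal-revenue distributions are standard in posted pricing [13].
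- Lemma 4 is modelled on the fact that order-preserving maps which commute with translations are nonexpansive [14].
- Earning a reserve before exploring is used in bilateral trade [15].
- Our loss estimates are those of Exp4 [16] and of label-efficient prediction [17].
- Parities and combination locks give hardness results for adversarial Markov decision processes and games [18, 19]. There the adversary designs the transitions. In Theorem 5 they must arise from traders facing convex prices.

## 3 Framework

There are $n\ge2$ outcomes, exactly one of which occurs. A share of outcome $i$ pays 1 if $i$ occurs. One trader arrives in each of $T$ rounds, and the sequence of traders is arbitrary but fixed in advance.

We write $e_i$ for the basis vectors and $\mathbf 1$ for their sum. A price bound $P\ge1$ and a position limit $B\ge1$ are fixed. The learner knows $n,P,B,T$, and asymptotic notation hides constants that depend only on $n,P,B$.

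### 3.1 Menus and traders

In each round the market maker posts a *menu*. This consists of nondecreasing marginal price schedules $\rho_i:[0,1)\to[0,\infty]$ with $\sum_i\rho_i(0)\ge1$. Buying $s$ shares of outcome $i$ costs $\int_0^s\rho_i$. Choosing a cost function each round, as in [1], is one way to post a menu.

A trader has a *willingness to pay* $w_i(s,c)\in[0,1]$ for more of outcome $i$ after buying $s$ shares for a total of $c$. We assume only that it is nonincreasing in both arguments. His demand is
$$s_i=\sup\Big\{\sigma\in[0,1):\ \rho_i(\sigma)<w_i\big(\sigma,\textstyle\int_0^\sigma\rho_i\big)\Big\},\qquad \sup\emptyset=0 .$$
Each trader is of one of two kinds. Either only one $w_i$ is nonzero, or $n=2$ and $w_1(0,0)+w_2(0,0)\le1$. In both cases at most one demand is positive, and he buys it.

This covers limit orders and arbitrary demand curves for one outcome. For $n=2$ it also covers a risk-neutral trader with belief $p$ and budget $W$, for whom $w_i=p_i\mathbb 1[c<W]$. It covers a Kelly bettor with wealth $W$ too, for whom $w_i=p_i(W-c)/(W-c+(1-p_i)s)$ when $c<W$ and $w_i=0$ otherwise.

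**Lemma 1.** *Suppose a trader buys $s$ shares of outcome $i$ under the schedule $\rho$. Let $d,r\ge0$ satisfy $d+r\le s$. If $\rho'(\sigma)\le\rho(\sigma+d)$ for all $\sigma<r$, then he buys at least $r$ shares of $i$ under $\rho'$.*

*Proof.* For $\sigma<r$ we have $\int_0^\sigma\rho'\le\int_0^{\sigma+d}\rho$. Hence
$$\rho'(\sigma)\le\rho(\sigma+d)<w_i\big(\sigma+d,\textstyle\int_0^{\sigma+d}\rho\big)\le w_i\big(\sigma,\int_0^\sigma\rho'\big).\qquad\square$$

### 3.2 Cost functions

**Assumptions and properties.** Let $\mathcal C$ be the class of all convex $C:\mathbb R^n\to\mathbb R$ whose subgradients $\pi$ satisfy $\pi\in[0,P]^n$ and $\sum_i\pi_i\ge1$. These are the convexity, monotonicity and price conditions of [1], without differentiability.

Let $\mathcal C_{\rm sub}\subset\mathcal C$ consist of those with the *substitutes* property:
$$C(u+\sigma e_i)-C(u)\le C(v+\sigma e_i)-C(v)\quad\text{whenever } \sigma\ge0,\ u\ge v,\ u_i=v_i .$$
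The overround LMSR $ab\ln\sum_ie^{q_i/b}$, with $1\le a\le P$, is an example.

The *imbalance* of a position $q$ is $\max_iq_i-\min_iq_i$. The *comparator* $C$ starts at $q=0$ and keeps its imbalance at most $B$. At position $q$ it posts the right derivative
$$\rho_i(\sigma)=\partial_i^+C(q+\sigma e_i)\quad\text{if } q_i+\sigma-\min_{j\ne i}q_j<B,$$
and $\rho_i(\sigma)=\infty$ otherwise.

**Market maker value.** The *worst-case profit* of a set of trades is the money received minus the largest number of shares sold of any one outcome. It is superadditive: the worst-case profit of a union of disjoint sets of trades is at least the sum of their worst-case profits.

Let $G_t$ be the learner's worst-case profit after $t$ rounds. Let $G_t(C)$ be that of the comparator $C$, run on its own against the same traders. The learner's *regret against a class* is the supremum of
$$G_T(C)-\mathbb E\,G_T$$
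over trader sequences and over $C$ in the class. Under *bandit feedback* the learner observes only its own trades. Our learners are held to bounded loss, as in [1], and not to the position limit.

**Overround cost functions.** Write a position as $q=x\mathbf 1+y$, where $x=q_n$ counts complete sets and $y_n=0$. An *overround cost function* has the form $ax+g(y)$ with $g$ convex. Put
$$Y=[-B-1,B+1]^{n-1}\times\{0\},\qquad R=nP(B+1),\qquad\kappa=R+2(B+1).$$

Fix $C\in\mathcal C$, and let $h(x)$ be the right derivative of $x\mapsto C(x\mathbf 1)$. This *local overround* is nondecreasing and lies in $[1,nP]$. For $y\in Y$ we have $|C(x\mathbf 1+y)-C(x\mathbf 1)|\le R$. So if the comparator has $q_n=x$ after $t$ rounds, then
$$\Big|G_t(C)-\int_0^{x}(h-1)\Big|\le\kappa. \tag{1}$$
In particular, comparators have bounded loss.

Let $D=\sqrt T$ and $\omega(x)=h(x+2D)-h(x-D)+2R/D$. The next lemma says that $C$ is close to an overround function wherever $\omega$ is small, and that $\omega$ is small on average.

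**Lemma 2.** *(a) For $x_0\le x\le x_0+D$ and $y\in Y$,*
$$|C(x\mathbf 1+y)-C(x_0\mathbf 1+y)-h(x_0)(x-x_0)|\le(x-x_0)\,\omega(x_0).$$
*(b) If $0\le x_0\le x_1\le\dots\le x_N\le T$ and all gaps are at most $D$, then $\sum_k(x_{k+1}-x_k)\,\omega(x_k)=O(\sqrt T)$.*

*Proof.* By convexity, the right derivative of $x\mapsto C(x\mathbf 1+y)$ lies between its difference quotients over $[x-D,x]$ and $[x,x+D]$. Replacing $y$ by $0$ changes each quotient by at most $2R/D$. So the derivative lies in
$$[\,h(x-D)-2R/D,\ h(x+D)+2R/D\,].$$
For $x\in[x_0,x_0+D]$ it is therefore within $\omega(x_0)$ of $h(x_0)$. Integrating gives (a).

For $x\in[x_k,x_{k+1}]$ we have $\omega(x_k)\le h(x+2D)-h(x-2D)+2R/D$. The right side has integral at most $4DnP+2RT/D$ over $[0,T]$, which gives (b). $\square$

## 4 Bandit Market Making

We first recall two known results. We then build a finite set of arms, show that one of them keeps up with the comparator at almost all times, and show how to pay for exploration.

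### 4.1 Bandit Problems

**Theorem 1** ([16]; see [20, proof of Theorem 3.1]). *Let $\ell_1,\dots,\ell_N\in[0,1]^K$ be fixed loss vectors. Run exponential weights, with distributions $p_k$, on nonnegative estimates $\hat\ell_k$. Suppose that, given the past, $\mathbb E\,\hat\ell_k=\ell_k$ and $\mathbb E\sum_Ap_k(A)\hat\ell_k(A)^2\le V$. Then with learning rate $\sqrt{2\ln K/(NV)}$,*
$$\mathbb E\sum_k\langle p_k,\ell_k\rangle-\min_A\sum_k\ell_k(A)\le\sqrt{2NV\ln K}.$$

**Theorem 2** (Bronshtein [21]). *A class of uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional cube has a $\delta$-net in the supremum norm of size $\exp(O(\delta^{-d/2}))$. The net may be taken inside the class.*

### 4.2 Market Making as a Bandit Problem

Fix $\varepsilon\le1/(6n)$ with $1/\varepsilon$ an integer, and write $\Delta_iF(z)=F(z+\varepsilon e_i)-F(z)$. A *block* consists of $L=\varepsilon^{-3}$ rounds. An *epoch* consists of $E$ rounds, where $E$ is a multiple of $L$ and $2B+2\le E\le D/2$.

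Consider the convex functions $g$ on $Y$ that vanish at $0$ and are $P$-Lipschitz in the $\ell_1$ norm, and take an $\varepsilon^2$-net of them. An *arm* is an overround function
$$A(x\mathbf 1+y)=ax+g(y),$$
where $g$ is in the net and $a\in[1+6n\varepsilon,nP]$ is a multiple of $\varepsilon$. We add an *idle arm* that refuses all trades. By Theorem 2, the number $K$ of arms satisfies
$$\ln K=O(\varepsilon^{-(n-1)}).$$

An arm is played for a whole block. It keeps a *book* $z$ of the shares sold in that block, starting from $z=0$. For $\sigma\in[k\varepsilon,(k+1)\varepsilon)$ it posts
$$\rho_i(\sigma)=\varepsilon\,\big\lfloor \varepsilon^{-2}\Delta_iA(z+k\varepsilon e_i)-5\big\rfloor_+\quad\text{if } z_i+k\varepsilon-\min_{j\ne i}z_j<B, \tag{2}$$
and $\rho_i(\sigma)=\infty$ otherwise. This is the average price of $A$ over the cell, discounted by $5\varepsilon$ and rounded down.

The imbalance of the book never exceeds $B+\varepsilon$, so $A$ is only evaluated inside its domain. The schedules are nondecreasing by convexity. Convexity also gives $\sum_i\partial^+_iA(z)\ge a$, so the opening prices sum to at least $a-6n\varepsilon\ge1$. Thus (2) is a menu.

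Each schedule is a monotone step function with $1/\varepsilon$ cells and $O(1/\varepsilon)$ possible values. All the arms together therefore use only $\exp(O(1/\varepsilon))$ different menus.

### 4.3 Reward Function

The *reward* of an arm in a block is the worst-case profit of the trades it makes there. Since the book starts empty, the reward depends only on the arm and on that block's traders.

**Lemma 3.** *At any time in a block, the trades of a non-idle arm with book $z$ have worst-case profit at least $(a-1-6n\varepsilon)z_n-\kappa$. All rewards lie in $[-\kappa,L]$.*

*Proof.* A convex function lies below its piecewise linear interpolant. So a sale of $s$ shares of outcome $i$ brings in at least $A(z+se_i)-A(z)-6\varepsilon s$. Summing over the block, income is at least $A(z)-6\varepsilon\sum_iz_i$. Now use $A(z)\ge az_n-R$, $z_i\le z_n+B+1$ and $6n\varepsilon\le1$. The upper bound holds because no trader pays more than 1. $\square$

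From here to the end of Section 4, the comparator class is
$$\mathcal C^*=\mathcal C\ \text{ if } n=2,\qquad \mathcal C^*=\mathcal C_{\rm sub}\ \text{ if } n\ge3.$$
Fix $C\in\mathcal C^*$. Call an epoch *good* if the comparator begins it with $q_n=x_0$ and $\omega(x_0)\le\varepsilon^2/(2E)$.

**Lemma 4.** *For each good epoch there is an arm whose reward in every block of the epoch is at least*
$$(h(x_0)-1)X-O(\varepsilon L),$$
*where $X$ is the increase in the comparator's $q_n$ during that block.*

*Proof.* Note that $X\le L$. If $h(x_0)<1+6n\varepsilon$, the idle arm suffices. Otherwise let $a$ be $h(x_0)$ rounded down to a multiple of $\varepsilon$. Let $g$ be a net element within $\varepsilon^2$ of $y\mapsto C(x_0\mathbf 1+y)-C(x_0\mathbf 1)$, and let $A$ be the resulting arm.

Consider the region $x\in[x_0,x_0+2E]$, $y\in Y$. By Lemma 2(a), on this region $C-A$ is within $2\varepsilon^2$ of a constant plus $(h(x_0)-a)x$. Hence, whenever $u$ and $u+\varepsilon e_i$ lie in the region,
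$$|\Delta_iA(u)-\Delta_iC(u)|\le5\varepsilon^2. \tag{3}$$

Run the arm and the comparator side by side through one block. Let $\tilde z=z+\lambda\mathbf 1$. Here $\lambda$ starts at the largest coordinate of the comparator's opening position, and it grows by $\varepsilon$ after each round. We claim that
$$\tilde z\ge q\quad\text{throughout the block.} \tag{4}$$

This holds at the start. Suppose it holds before a round in which the comparator sells $s$ shares of outcome $i$. Books only increase, so only coordinate $i$ needs checking. Put $d=\tilde z_i-q_i+\varepsilon$. It is enough to show that the arm sells at least $s-d$ shares of $i$, and we may assume $s>d$.

Take $0\le\sigma<s-d$, and set
$$u=\tilde z+\sigma e_i,\qquad v=q+(\sigma+d-\varepsilon)e_i.$$
Then $u\ge v$ and $u_i=v_i$. The comparator passes through both $v$ and $v+\varepsilon e_i$ before its sale ends. Therefore
$$u_i-\min_{j\ne i}u_j\le v_i-\min_{j\ne i}v_j<B,$$
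and the arm's price at $\sigma$ is finite. Also $x_0\le u_n\le v_i+B+1\le x_0+E+2B+1$, so (3) applies at both $u$ and $v$.

We next show that
$$\Delta_iA(u)\le\Delta_iC(v)+5\varepsilon^2. \tag{5}$$
If $C\in\mathcal C_{\rm sub}$, apply (3) at $u$ and then the substitutes property. If $n=2$, then $u=v-\mu e_i+\mu\mathbf 1$ for some $\mu\ge0$. The increments of $A$ are invariant under adding multiples of $\mathbf 1$, so convexity gives $\Delta_iA(u)=\Delta_iA(v-\mu e_i)\le\Delta_iA(v)$. Now apply (3) at $v$.

By (2), convexity and (5), the arm's price at $\sigma$ is at most
$$\big(\Delta_iA(u)/\varepsilon-5\varepsilon\big)_+\le\Delta_iC(v)/\varepsilon\le\partial_i^+C(v+\varepsilon e_i).$$
The right side is the comparator's price at $\sigma+d$. By Lemma 1 the arm sells at least $s-d$ shares, which proves (4).

At the end of the block, (4) gives $z_n\ge X-B-\varepsilon L$. The result follows from Lemma 3, since $\varepsilon L\ge1$. $\square$

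### 4.4 Building a reserve

Each block may lose $\kappa$, so we earn a reserve before playing any. The *safe market maker* is an LMSR with a fee. With book $z$ and $p_i(z)=e^{z_i}/\sum_je^{z_j}$, it posts
$$\rho_i(\sigma)=p_i(z+\sigma e_i)+\varepsilon.$$
After it has sold $U$ shares in total, its worst-case profit is at least $\varepsilon U-\ln n$. The next lemma shows that if the reserve grows slowly, then every comparator is earning little.

**Lemma 5.** *If the safe market maker sells $U$ shares in the first $\tau$ rounds, then every $C\in\mathcal C$ satisfies $G_\tau(C)\le2\varepsilon\tau+(B+1/\varepsilon)U$.*

*Proof.* Let $p^t$ be the vector $p(z)$ before round $t$, and let $u_t$ be the number of shares the safe market maker sells in that round. Let $q^t$ be the comparator's position before round $t$, and $c_t$ its income in that round. Then
$$G_\tau(C)\le\sum_tc_t-\langle p^{\tau+1},q^{\tau+1}\rangle=\sum_t\big(c_t-\langle p^t,q^{t+1}-q^t\rangle\big)-\sum_t\langle p^{t+1}-p^t,q^{t+1}\rangle .$$
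A sale of $u_t$ shares moves at most $u_t$ of probability mass, and $q^{t+1}$ has imbalance at most $B$. So the last sum is at most $BU$ in absolute value.

Suppose the comparator sells $s$ shares of outcome $i$ in round $t$, of which exactly $d$ are priced at most $p^t_i+2\varepsilon$. Then $c_t-p_i^ts\le2\varepsilon+(s-d)$. The safe price is at most $p_i^t+2\varepsilon$ on $[0,\varepsilon]$. By Lemma 1,
$$u_t\ge\min(s-d,\varepsilon)\ge\varepsilon(s-d).$$
Summing over $t$ completes the proof. $\square$

### 4.5 The class of all cost functions

The learner has two phases.

1. Run the safe market maker until it has sold at least $\kappa T/(\varepsilon L)$ shares, or until time runs out.
2. Divide the remaining time into epochs. In each complete epoch, restart exponential weights and use it to draw one arm per block, with loss $(L-\text{reward})/(L+\kappa)$. Stay idle in a final incomplete epoch.

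**Lemma 6.** *This learner has $G_t\ge-\ln n$ for all $t$, with certainty. If its loss estimates satisfy the hypotheses of Theorem 1, then its regret against $\mathcal C^*$ is*
$$O\Big(\varepsilon T+\frac{E\sqrt T}{\varepsilon^2}+T\sqrt{\frac{LV\ln K}{E}}\Big). \tag{6}$$

*Proof.* Worst-case profit is at least $-\ln n$ throughout the first phase. If the second phase begins, the first has earned at least $\kappa T/L-\ln n$. At most $T/L$ blocks follow, each losing at most $\kappa$ by Lemma 3. Superadditivity gives the loss bound.

The first phase is deterministic given the traders, and so are the epochs and the rewards of all arms. The first phase sells at most $\kappa\varepsilon^2T+1$ shares. By Lemma 5 the comparator earns $O(\varepsilon T+1/\varepsilon)$ during it. By (1), up to $O(1)$ in total, we may credit the comparator in each later epoch with the integral of $h-1$ over the range covered by its $q_n$.

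In a good epoch, $h\le h(x_0)+\varepsilon$ on that range. By Lemma 4, some arm earns the comparator's credit up to $O(\varepsilon E)$. By Lemma 2(b), $q_n$ increases by a total of $O(E\sqrt T/\varepsilon^2)$ over the other complete epochs, and there the idle arm earns zero. The incomplete epoch contributes $O(E)$.

Finally, by Theorem 1, the learner's expected reward in an epoch is at least that of the best arm minus $(L+\kappa)\sqrt{2(E/L)V\ln K}$. Summing over at most $T/E$ epochs and using superadditivity gives (6). $\square$

**Theorem 3.** *Let $\nu=\min(n-1,4)$. Under bandit feedback there is a market maker that never loses more than $\ln n$ and has regret*
$$O\big(T/(\log T)^{1/\nu}\big)$$
*against $\mathcal C^*$. In particular, with two outcomes it has regret $O(T/\log T)$ against all of $\mathcal C$.*

*Proof.* Call two arms *equivalent in a block* if they would post the same sequence of menus to that block's traders. Equivalent arms have the same reward. After playing an arm, the learner can identify its equivalence class by simulating every other arm on the recorded trades for as long as the menus agree.

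For each arm in the class played, estimate its loss by the observed loss divided by the total probability of the class. For every other arm use the estimate zero. These estimates are unbiased, and Theorem 1 applies with $V$ any upper bound on the number of classes.

There are at most $K$ classes. There are also at most $\exp(O(L/\varepsilon))=\exp(O(\varepsilon^{-4}))$, since this bounds the number of menu sequences. So we may take $V=\exp(O(\varepsilon^{-\nu}))$.

Choose $1/\varepsilon=\lfloor c(\ln T)^{1/\nu}\rfloor$, with $c$ small enough that $V\le T^{1/6}$. Let $E=L\lceil T^{1/3}/L\rceil$. For large $T$ these parameters are admissible, and the last two terms of (6) are at most $T^{11/12}(\log T)^{O(1)}$. The first term dominates. $\square$

**Theorem 4.** *In each of the following cases there is a market maker that never loses more than $\ln n$ and has regret $O(T^{1-1/(2n+16)})$ against $\mathcal C^*$.*

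*(a) Each trader's willingness to pay is disclosed after he trades.*

*(b) Feedback is bandit, $n=2$, and traders are risk neutral with arbitrary private beliefs and a known common budget $W\ge1/T$.*

*Proof.* In case (a) the losses of all arms can be computed after each block, so $V=1$.

In case (b), with probability $\varepsilon$ replace a block by a *probe*, which posts $\rho_i(\sigma)=\tfrac12+T\sigma$ in every round. A trader with belief $p$ then buys $(p_i-\tfrac12)_+/T$ shares of outcome $i$. His budget does not bind, so the trade reveals $p$. After a probe, compute the losses of all arms and divide them by $\varepsilon$. After any other block use the estimate zero. This gives $V=1/\varepsilon$. A probe loses at most $L/(2T)\le\kappa$, so the loss bound is unaffected. Probes add $O(\varepsilon T)$ to the expected regret.

In both cases take $1/\varepsilon=\lfloor T^{1/(2n+16)}\rfloor$ and $E=\varepsilon^{-(n+5)}$. Each term of (6) is then $O(\varepsilon T)$. $\square$

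## 5 Hard Trader Sequences

We now show that the logarithmic rate and the substitutes condition in Theorem 3 cannot be removed. Both proofs fix a reference distribution $p$ on outcomes. The *margin* of a share of outcome $i$ is its price minus $p_i$. The total margin a market maker collects is its expected profit under $p$. This is at least its worst-case profit, and for a comparator it exceeds the worst-case profit by at most $B$.

### 5.1 Hiding a price curve

**Theorem 5.** *For every $n\ge2$, every market maker with bandit feedback has regret $\Omega(T/\log^6T)$ against the overround cost functions in $\mathcal C_{\rm sub}$.*

The comparator's price curve will encode a secret string $\theta$. A run of traders leaves it at a position whose parity slightly predicts the next trader. The learner can compute that parity only by guessing all of $\theta$ at once.

*Proof.* First let $n=2$ and $p=(\frac12,\frac12)$. All limits below are stated as margins. For a large integer constant $c_0$, put
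$$H=\lceil2\log_2T\rceil,\quad J=5H+1,\quad M=c_0H^3,\quad f=\tfrac18,\quad\delta=\frac{2f}{M},\quad\gamma=\frac{f}{4J+4},$$
$$d_k=2(H-k)\delta\quad(1\le k\le H),\qquad m_j=f\Big(1+\frac j{J+1}\Big)\quad(0\le j\le J+1).$$
Quantities are measured in *lots* of $1/Z$ shares, where $Z=2HM$. Every order below is smaller than one share, and so is every imbalance on the intended path.

**The comparator.** Draw $\theta\in\{0,1\}^H$ uniformly. Define a nondecreasing step function $m(y)$ of $y=q_1-q_2$. Moving right from $y=0$, it consists of:

- *pieces* $k=1,\dots,H$, of length $M+2-2\theta_k$ and value $f-d_k-\theta_k\delta$;
- *stairs* $j=1,\dots,J$, of length 1 and value $m_j$;
- the *top*, of infinite length and value $2f$.

Extend $m$ as a constant to the left of $0$. The comparator is the overround cost function with margins $m(y)-\eta$ on outcome 1 and $2f-m(y)-\eta$ on outcome 2, where $\eta=\delta/T$. It lies in $\mathcal C_{\rm sub}$. The discount $\eta$ only breaks ties in favour of trade. It costs at most 1 in total, so we omit it from the accounts.

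**Two distributions.** For $b\in\{0,1\}$, let $F_b$ be the law on $\{m_0,\dots,m_{J+1}\}$ with
$$\Pr(v\ge m_j)=\frac{f+(-1)^{j+b}\gamma}{m_j}\qquad(1\le j\le J+1).$$
This is a valid law, because $m_{j+1}/m_j\ge\frac{2J+2}{2J+1}\ge\frac{f+\gamma}{f-\gamma}$ for $0\le j\le J$. Under the average $F=(F_0+F_1)/2$ we have $m_j\Pr(v\ge m_j)=f$ for all $j$, and $x\Pr(v>x)\le f$ for all real $x$.

**The traders.** The sequence consists of as many *episodes* of $8H+3$ rounds as fit, followed by traders with no demand. Episodes are independent given $\theta$. Each uses fresh fair bits $\xi_k^0,\xi_k^1$ and runs as follows.

1. For $k=1,\dots,H$, *reader* $k$ buys outcome 1. He wants $\alpha_k^0=M-3+\xi_k^0$ lots with limit $f-d_k$. He wants further lots, up to a total of $\alpha_k^1=M-1+\xi_k^1$, with limit $f-d_k-\delta$.
2. Let $b=1+\sum_k\xi_k^{\theta_k}\bmod 2$. One trader wants $J$ lots of outcome 1, with limit drawn from $F_b$.
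3. Each of $H$ traders wants $2J$ lots of outcome 1, with limits drawn independently from $F$.
4. One trader wants $2JH$ lots of outcome 2, with limit $0$.
5. For $j=J,\dots,1$, a trader wants one lot of outcome 2, with limit $2f-m_j$.
6. For $k=H,\dots,1$, a trader wants $M$ lots of outcome 2 with limit $f+d_k+\delta$, and two more with limit $f+d_k$.

Put $\Lambda_k=(M-\frac52)(f-d_k)$ and $\Lambda'_k=M(f+d_k)+2f$, and let
$$\Lambda=\sum_k\Lambda_k+Jf+2JHf+\sum_{j=1}^J(2f-m_j)+\sum_k\Lambda'_k .$$

**The comparator's margin.** Suppose the episode starts at $y=0$. By induction, reader $k$ buys $\alpha_k^{\theta_k}$ lots and stops in piece $k$, at distance $\sum_{l\le k}(5-4\theta_l-\xi_l^{\theta_l})\in[0,5H]$ from its right end. At most $5H$ of his lots lie in the previous piece, where the margin is lower by at most $3\delta$. Since $M\delta=2f$,
$$(M-\tfrac12)(f-d_k-\delta)=\Lambda_k-2d_k+\delta/2. \tag{7}$$
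So for either value of $\theta_k$, the expected margin from reader $k$ is at least $\Lambda_k-O(H\delta)$.

The $J$ lots offered in step 2 cover the rest of piece $H$ and stairs $1,\dots,r$, where
$$r=1+\sum_k(4\theta_k+\xi_k^{\theta_k})\equiv b\pmod 2 .$$
Given the bits, the expected margin in step 2 is therefore at least
$$Jf-5H\delta+\gamma\sum_{j=1}^r(-1)^{j+r}=Jf-5H\delta+\gamma\,\mathbb 1[r\text{ is odd}].$$
The number $r$ is odd with probability $\frac12$.

In step 3 each lot offered has expected margin $f$, except for at most $5H$ lots per trader in piece $H$, which have margin at least $f-\delta$. Each of these traders has limit $2f$ with probability $\frac12$, and he then carries the position onto the top. If this happens at least once, step 4 returns the position to the left end of the top. Step 5 then descends the stairs, one per trader. In step 6, trader $k$ crosses exactly piece $k$, with margin $\Lambda'_k$ or $\Lambda'_k+2d_k$. The episode then ends at $y=0$.

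The probability that some episode fails to return to $0$ is at most $T2^{-H}\le1/T$. Such failures affect the expected total by $O(1)$ units of money. Apart from this, the comparator's expected margin per episode, in units of $1/Z$, is at least
$$\Lambda+\gamma/2-O(H^2\delta). \tag{8}$$

**The learner's margin in a null model.** In the *null model*, $b$ is replaced by an independent fair bit. The traders are then independent of $\theta$, and the limit in step 2 has law $F$.

Consider the learner's schedule for reader $k$. Let $l'\ge l$ be the quantities it offers at margins strictly below $f-d_k$ and $f-d_k-\delta$, respectively. The reader buys
$$\max\{\min(l',\alpha_k^0),\ \min(l,\alpha_k^1)\}.$$
There are two cases.

- If $l\ge M-2$, put $i_k=1$. The purchase is $\min(l,\alpha_k^1)$, and the expected margin is at most the quantity in (7).
- If $l<M-2$, put $i_k=0$. The purchase does not depend on $\xi_k^1$. It is either at most $\alpha_k^0$ or equal to $l$. Since $(M-2)(f-d_k-\delta)\le(M-3)(f-d_k)$, the margin is at most $\alpha_k^0(f-d_k)$ either way. This has mean $\Lambda_k$.

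So the menu selects one bit $\xi_k^{i_k}$ on which the trade depends, and the expected margin is at most $\Lambda_k+\delta$.

In steps 2 and 3 each lot has expected margin at most $f$. Step 4 yields at most $0$, and step 5 at most $\sum_j(2f-m_j)$. In step 6, if trader $k$ buys more than $M$ lots, then all of them have margin below $f+d_k$, because the schedule is nondecreasing. Whether or not he does, he yields at most $\Lambda'_k+2d_k$. The learner's expected margin per episode in the null model is therefore at most
$$\Lambda+O(H^2\delta). \tag{9}$$

**The two models look alike.** Let the learner's *view* consist of its random seed, the selected bits $\xi_k^{i_k}$, and the limits in steps 2 and 3. The view determines all its menus and trades.

In an episode with $(i_1,\dots,i_H)\ne\theta$, the true bit $b$ involves a fair bit outside the view. So $b$ is uniform given $\theta$ and the view before step 2. The views in the two models can thus be coupled to agree until the first episode with $(i_1,\dots,i_H)=\theta$.

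In the null model the view is independent of $\theta$, so such an episode occurs with probability at most $T2^{-H}\le1/T$. Total margins lie in $[-T,T]$. The learner's expected total therefore differs between the two models by $O(1)$.

**Conclusion.** We have $H^2\delta=O(1/(c_0H))$ and $\gamma=\Theta(1/H)$. For large $c_0$, (8) exceeds (9) by at least $\gamma/4$. The expected regret is then at least
$$\Big\lfloor\frac{T}{8H+3}\Big\rfloor\frac{\gamma}{4Z}-O(1)=\Omega(T/H^6).$$
Some fixed $\theta$ and trader sequence attain this bound.

For $n>2$, give the extra outcomes reference probability zero and comparator price zero. After each trader above, insert one buyer of a full share of each extra outcome, with limit price $1/T$. These buyers keep the comparator's extra coordinates at least $\min(q_1,q_2)$, so the position limit does not interfere. They reveal nothing and give the learner a margin of at most 1 in total. The horizon is stretched by the constant factor $n-1$. $\square$

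### 5.2 Three outcomes

With three outcomes, a cost function can store a fresh bit for every few rounds in tiny price perturbations. It can then use complementarity to turn each bit into a large price difference.

**Theorem 6.** *For $n\ge3$, every market maker has regret at least $\frac{T}{16(n+2)}-O(1)$ against $\mathcal C$. This holds even if all traders are limit orders and are disclosed after trading.*

*Proof.* Let $N=\lfloor T/(n+2)\rfloor$ and $\eta=T^{-2}$, and draw independent fair bits $\beta_0,\dots,\beta_{N-1}$. Let $\phi$ be continuous with slope $(3k+2-2\beta_k)\eta$ on $[k,k+1)$, and extend it linearly outside $[0,N]$. The slopes increase, so $\phi$ is convex. For large $T$, the function
$$C(q)=\tfrac38q_1+\tfrac12q_2+\tfrac12q_3+\tfrac18(q_1+q_3-2q_2-1)_++\phi(q_3)$$
lies in $\mathcal C$. Cycle $k$, for $0\le k<N$, consists of the following $n+2$ limit orders. Any remaining rounds have no demand.

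| Order | Outcome | Size | Limit price |
|---|---|---|---|
| 1 | 3 | $1$ | $\frac12+(3k+1)\eta$ |
| 2 | 1 | $1$ | $\frac38+\frac18\beta_k+\eta$ |
| 3 | 2 | $\frac12$ | $\frac12-\frac14\beta_k+\eta$ |
| 4 | 2 | $\frac12$ | $\frac12+\eta$ |
| 5 | 3 | $1-\beta_k$ | $\frac12+(3k+3)\eta$ |
| $j+2$, for $4\le j\le n$ | $j$ | $1$ | $\eta$ |

Suppose the comparator starts the cycle at $k\mathbf 1$, and write $\psi=q_1+q_3-2q_2-1$, which starts at $-1$.

- If $\beta_k=1$, order 1 is filled and $\psi$ becomes $0$. Orders 2, 3 and 4 are filled at prices $\frac12$, $\frac14$ and $\frac12$, as $\psi$ moves to $1$, $0$ and $-1$.
- If $\beta_k=0$, order 1 is not filled. Then $\psi\le0$ throughout the cycle. Orders 2 to 5 are filled at prices $\frac38$, $\frac12$, $\frac12$ and $\frac12+(3k+2)\eta$.

Orders for the remaining outcomes are filled at price zero. In both cases the imbalance stays at most 1 and the cycle ends at $(k+1)\mathbf 1$. Hence
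$$G_T(C)=C(N\mathbf 1)-C(0)-N\ge\tfrac38N .$$

For the learner, take $p=(\frac14,\frac14,\frac12,0,\dots,0)$. The terms involving $\eta$ contribute $O(1)$ over the whole horizon, and we omit them. Only orders 2, 3 and 4 can then yield a positive margin.

When order 2 arrives, $\beta_k$ is independent of everything disclosed so far. Its limit margin is $\frac18$ or $\frac14$ with equal probability, so any schedule collects at most $\frac18$ in expectation. Orders 3 and 4 together yield at most $\frac18(1-\beta_k)+\frac18$, which has mean $\frac3{16}$.

Therefore $\mathbb E\,G_T\le\frac5{16}N+O(1)$. The regret is at least $N/16-O(1)$ for some choice of the bits. $\square$

## 6 Conclusion and future work

Under a position limit, the class of all cost functions can be learned with bounded loss exactly when there are two outcomes. Cost functions with the substitutes property can be learned for any number of outcomes. The guarantees concern the profit a rival would really have earned, and they need no smoothness of demand. With bandit feedback, reaching average regret $\varepsilon$ requires $\exp(\varepsilon^{-\Theta(1)})$ rounds. Polynomially many rounds suffice once traders can be identified.

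Several questions remain. We have not determined the power of $\log T$ between Theorems 3 and 5, and we do not claim that the exponent in Theorem 4 is optimal. Our learner enumerates a net of cost functions, so it is not a practical algorithm. It is also open whether the upper bounds survive if the learner must obey the position limit itself, or if traders buy bundles of outcomes.
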